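# Sharp Frequency Counts for Node-Centric Topology Identification of Directed Signed Networks under Smooth Periodic Self-Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many frequencies the adaptive protocol of Razaq et al. needs in order to synchronize a directed signed network of $N\ge3$ agents and identify its weights to a prescribed accuracy. The excitation is assumed to be periodic in time, continuously differentiable in the measured tracking error, and zero when that error is zero. The task is to reduce initial errors below $\Delta$ to a weight error of at most $\delta$, for every network within a known bound and almost every admissible initial state. If the excitation consists of sinusoidal carriers under a common envelope, the least number of carriers is exactly $N-1$. If it is a plain sum of commensurate sinusoids, the least number of frequencies is of order $(\Delta/\delta)^2$ for fixed $N$. Hence no tuning of a fixed number of commensurate sinusoids makes the worst-case residual arbitrarily small. One construction, which mixes the errors of different agents, attains both bounds.

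## I. INTRODUCTION

The interactions in a diffusively coupled network are visible only while its agents disagree. Synchronization removes the disagreement, and with it the information needed to recover the graph. A controller with both objectives must therefore excite the network, and must also decide when to stop.

Adaptive identification methods make the network track an auxiliary system [2]. In [3], that system is driven by a $\delta$-persistently exciting signal [4], which may fade as the errors vanish. The approach was extended to undirected signed graphs in [5], and to directed signed graphs by Razaq, Şekercioğlu, Fontan, Dimarogonas and Altafini [1]. Vanishing excitation has also been studied for discrete-time parameter estimation [7]. For signals that do not fade, the required number of frequencies is classical [6]. Each agent has $N-1$ unknown weights, so $\lceil (N-1)/2\rceil$ sinusoids suffice.

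We know of no corresponding count for excitation that is driven by the measured error. Theorem 2 of [1] asserts uniform semiglobal practical stability in this case, with a number of tuning parameters determined by $N$. The example there uses five sinusoids for ten agents, and states that tuning a gain makes the residual arbitrarily small. However, when the excitation vanishes with the tracking error, every wrong estimate is an equilibrium. Convergence can then hold at best for almost every initial state. We ask what this weaker property costs.

We consider the protocol of [1] with $N\ge3$ and a periodic excitation that is $C^1$ in the tracking error and vanishes with it. We prove three results.

1. With at most $N-2$ carriers, under any common periodic envelope, stable wrong estimates of every size occur (Theorem 1).
2. With $q$ commensurate sinusoids and no envelope, a stable wrong estimate occurs in every range of sizes $[\rho,C_0\sqrt q\,\rho]$, where $C_0$ is an absolute constant (Theorem 2).
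3. Given bounds on the network and the initial errors, one excitation matches the first bound exactly and the second up to a factor depending only on $N$ (Theorem 3).

The lower bounds hold for all gains, amplitudes and phases. They are worst-case statements over networks, and do not say that a particular simulation must fail.

Several tools are borrowed. We use the spectral theory of Hill's equation [8] and an inequality of Borwein–Erdélyi type [9]. The center-stable manifold theorem [10] is applied as in the analysis of saddle avoidance [11]. The construction uses Kapitza-type averaging from vibrational control [12]. Its Hankel matrices are, up to reordering, the minimal transitive spaces of Azoff and of Davidson, Marcoux and Radjavi [13]. The positivity identity in Lemma 4 is related to the use of partially conjugated product vectors in [14].

## II. PRELIMINARIES

*Notation:* $|\cdot|$ is the Euclidean or spectral norm, $b^*=\bar b^\top$, and $\mathbf 1$ is the vector of ones. We write $L_{\rm sym}=(L+L^\top)/2$. The *multipliers* of a periodic linear system are the eigenvalues of its monodromy matrix.

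### A. Signed graphs

A directed signed graph on $N$ nodes is given by real weights $a_{ij}$, $i\ne j$, stacked in $w\in\mathbb R^{N(N-1)}$. Its repelling Laplacian $L(w)$ and the node-centric regressor $\Psi$ are defined by

$$(L(w)x)_i=\sum_{j\ne i}a_{ij}(x_i-x_j),\qquad \Psi(x)w=L(w)x .$$

Every real matrix $E$ with $E\mathbf 1=0$ equals $L(w)$ for a unique $w$, and we put $\|E\|_{\rm o}:=|w|$. Bounding the spectral norm by the Frobenius norm gives $|E|\le\sqrt N\|E\|_{\rm o}$.

### B. Hill's equation and trigonometric sums

For $m\ge0$ and a real continuous $T$-periodic function $p$, consider

$$\ddot\psi=(m^2-p(t))\psi. \tag{1}$$

The product of its multipliers is one. Suppose that one of them lies off the unit circle. Then both are real and simple, and there are real Floquet solutions $\psi_\pm$ that decay at $\pm\infty$. Their zeros are simple and form $T$-periodic sets. The operator $-d^2/dt^2+m^2-p$ is then an isomorphism $H^1(\mathbb R)\to H^{-1}(\mathbb R)$. Its Green function is a nonzero multiple of $\psi_-(\min(t,t'))\,\psi_+(\max(t,t'))$; see [8].

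Given $\omega_1,\dots,\omega_q\ge0$, let $\mathcal P$ be the real span of the functions $\cos\omega_kt$ and $\sin\omega_kt$.

**Lemma 1** (cf. [9]). *For $f\in\mathcal P$, $t\in\mathbb R$ and $r>0$, we have $f(t)^2\le\frac{2q}{r}\int_{t-r}^{t+r}f^2$.*

*Proof.* Let $(f_i)$ be an orthonormal basis of $\mathcal P$ in $L^2(0,r)$. Since $\dim\mathcal P\le2q$, some $t_*\in[0,r]$ has $\sum_if_i(t_*)^2\le2q/r$. By Cauchy–Schwarz, $f(t_*)^2\le\frac{2q}r\int_0^rf^2$ for all $f\in\mathcal P$. Apply this to a translate of $f$. ∎

## III. MODEL AND PROBLEM FORMULATION

Throughout, $N\ge3$. The network is $\dot x=-Lx+u$, with $L=L(w)$ unknown. The protocol of [1] uses an auxiliary state $\hat x$, an estimate $\hat w$, and the input

$$u=-c_1(x-\hat x)+\dot{\hat x}+L(\hat w)\hat x.$$

With $\tilde x=x-\hat x$ and $\tilde w=w-\hat w$, the closed loop, including the auxiliary filter, is

$$\begin{aligned}
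\dot{\tilde x}&=-(c_1I+L)\tilde x-L(\tilde w)\hat x, &\qquad \dot{\tilde w}&=\Psi(\hat x)^\top\tilde x,\\
\dot{\hat x}&=-\hat x+\phi(t,\tilde x), & \dot c_1&=\gamma|\tilde x|^2 .
\end{aligned}\tag{2}$$

Here $\gamma\ge0$ is fixed, and $\gamma=0$ gives a constant gain.

**Assumption 1.** The maps $\phi$ and $\partial\phi/\partial\tilde x$ are continuous and $T$-periodic in $t$ for some $T>0$, and $\phi(t,0)=0$.

The last condition is forced by exact synchronization. If $\tilde x\to0$, then $\hat x$ approaches the periodic response to $\phi(t,0)$. This response is synchronized only if $\phi(t,0)$ is parallel to $\mathbf 1$, and such a term can be removed without affecting the errors.

**Definition 1.** The excitation has *$q$ carriers* if

$$\phi(t,\tilde x)=g(t)\sum_{k=1}^q\big(F_k(\tilde x)\cos\omega_kt+G_k(\tilde x)\sin\omega_kt\big)$$

for a continuous scalar envelope $g$ and $C^1$ maps $F_k,G_k:\mathbb R^N\to\mathbb R^N$. If $g\equiv1$, it is a *multisine with $q$ frequencies*.

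For a multisine, periodicity means that the frequencies are commensurate. This is the case in the examples of [1] and [5].

**Definition 2.** Fix $M>0$ and $0<\delta<\Delta$. An initial state of (2) is *admissible* if

$$|(\tilde x(0),\tilde w(0))|<\Delta,\qquad -\lambda_{\min}(L_{\rm sym})<c_1(0)<M .$$

The excitation is *$(\delta,\Delta)$-accurate* if, for every network with $|L|\le M$ and Lebesgue-almost every admissible initial state, $x(t)\to0$ and $\limsup_{t\to\infty}|\tilde w(t)|\le\delta$.

The lower bound on $c_1(0)$ is the gain condition of [1, Proposition 1]. Our objective is to find the least $q$ for which an accurate excitation exists.

Put $K(t)=\frac{\partial\phi}{\partial\tilde x}(t,0)$. Every point $(\tilde x,\hat x,\tilde w,c_1)=(0,0,\tilde w_0,c)$ is an equilibrium of (2). The linearization there is the direct sum of a zero block and

$$\dot z=-(cI+L)z-Ey,\qquad \dot y=-y+K(t)z,\qquad E=L(\tilde w_0). \tag{3}$$

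We call $(\tilde w_0,c)$ a *trap* for $L$ if (3) is exponentially stable. Its *size* is $|\tilde w_0|$.

## IV. MAIN RESULTS

We first relate (3) to the nonlinear loop and reduce it to a scalar problem. We then prove the two lower bounds, followed by the construction. Assumption 1 is in force, except in Remark 1.

**Lemma 2.**

*(i) Let $(\tilde w_0,c)$ be a trap for $L$, and let $\varepsilon>0$. For all networks sufficiently near $L$ and all initial states sufficiently near $(0,0,\tilde w_0,c)$, the state $x$ tends to zero exponentially and $|\tilde w(t)-\tilde w_0|<\varepsilon$ for all $t\ge0$.*

*(ii) Fix $L$. The initial states whose solutions converge to an equilibrium $(0,0,\tilde w_0,c)$ at which (3) has a multiplier of modulus greater than one form a null set.*

*Proof.* (i) Put $\zeta=(\tilde x,\hat x)$. System (3) has a periodic quadratic strict Lyapunov function. In a small neighborhood of the equilibrium and of $L$, the equation for $\zeta$ differs from (3) by an arbitrarily small multiple of $|\zeta|$. Hence $|\zeta(t)|\le Ce^{-t/C}|\zeta(0)|$ while the solution stays in that neighborhood. The derivatives of $\tilde w$ and $c_1$ are quadratic in $\zeta$, so their total variation is $O(|\zeta(0)|^2)$. A solution that starts close enough therefore never leaves the neighborhood.

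(ii) The period map of (2) is a $C^1$ local diffeomorphism. By the center-stable manifold theorem [10, Theorem III.7], a fixed point with an eigenvalue outside the closed unit disc has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover the equilibria in question. An orbit converging to one of these equilibria eventually lies in one of the discs. Preimages of null sets under local diffeomorphisms are null. ∎

**Lemma 3.** *Let $-(cI+L)$ be Hurwitz, and let nonzero $a,b\in\mathbb C^N$ satisfy $La=\lambda a$ and $b^\top\mathbf 1=0$. Put $W=ab^*$ and $p(t)=\operatorname{tr}(K(t)W)$. Suppose that either*

*(a) $a,b$ are real and $E=W$, or*

*(b) $b^\top K(t)a\equiv0$ and $E=W+\overline W$.*

*Then (3) is exponentially stable whenever the following system is:*

$$\dot\alpha=-(c+\lambda)\alpha-\beta,\qquad \dot\beta=-\beta+p(t)\alpha. \tag{4}$$

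*Proof.* Given a real solution of (3), set $\beta=b^*y$. Define $\alpha$ by the first equation of (4) with $\alpha(0)=0$, and let $z_0(t)=e^{-(cI+L)t}z(0)$. Then $z=z_0+\alpha a$ in case (a), and $z=z_0+\alpha a+\bar\alpha\bar a$ in case (b). In case (b) we also have $b^*K\bar a=0$. Thus in both cases

$$\dot\beta=-\beta+p\alpha+b^*Kz_0 .$$

The last term decays exponentially. So do $\alpha$ and $\beta$, then $z$, and then $y$. ∎

### A. The number of carriers

Real vectors with $b^\top K(t)a\equiv0$ give traps at once, but they need not exist. Complex ones do exist when there are few carriers. They leave a nontrivial coefficient $p$ in (4), and we show that a topological obstruction prevents this coefficient from always destabilizing.

**Theorem 1.** *Let $\phi$ satisfy Assumption 1 and have $q$ carriers, and let $\rho>0$.*

*(i) If $q\le N-2$, then for every $c>0$ the network $L=0$ has a trap $(\tilde w_0,c)$ of size $\rho$.*

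*(ii) If $q\le N-3$ and $c>\sqrt N\rho$, there is a network with $|w|=\rho$ for which $(w,c)$ is a trap. That is, the estimate $\hat w=0$ is stable.*

*Proof.* Put $\iota=0$ in case (i) and $\iota=1$ in case (ii). We seek $E$ with $\|E\|_{\rm o}=\rho$ such that (3) is exponentially stable for $L=\iota E$. In both cases $|L|<c$, so $-(cI+L)$ is Hurwitz.

The matrices $K(t)$ span a space of dimension at most $2q$. Choose real matrices $K_1,\dots,K_{2N-4}$ whose span contains all of them, and also contains $I$ in case (ii). Define

$$X=\{([a],[b]):b^\top\mathbf 1=0\}\cong\mathbb{CP}^{N-1}\times\mathbb{CP}^{N-2},$$

$$Z=\{([a],[b])\in X: b^\top K_ja=0\text{ for all }j\}.$$

Let $\mathcal L$ be the complex line bundle on $X$ with fiber $\mathbb C\,ab^*$.

Suppose first that $W+\overline W=0$ for some nonzero $W\in\mathcal L|_Z$. Then $iW$ is real of rank one, so the base point has real representatives $a,b$. Scale them so that $E=ab^\top$ has $\|E\|_{\rm o}=\rho$. Lemma 3(a) applies with $\lambda=\iota b^\top a=0$ and $p\equiv0$, and gives the trap.

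Otherwise, $W\mapsto\|W+\overline W\|_{\rm o}$ is a real norm on every fiber over $Z$, and hence over an open neighborhood $U$ of $Z$. The ellipses on which it equals $\rho$ form a circle bundle $\Sigma\to U$.

For any $W\in\mathbb C^{N\times N}$, let $\Phi(W)$ be the monodromy matrix of (4) with $\lambda=\iota\operatorname{tr}W$ and $p=\operatorname{tr}(KW)$. The function

$$D(W)=\det\big(\Phi(W)-e^{-T}I\big)$$

is entire, and $D(0)=0$. We claim that $D$ vanishes somewhere on $\Sigma|_Z$.

If it does not, compactness lets us shrink $U$ so that $D$ has no zero on $\Sigma$. By the argument principle, $D$ then has positive winding number around every ellipse.

Perturb the $K_j$ slightly to generic complex matrices. By Bertini's theorem [15], their common zero set is a smooth compact complex curve $Z'$. It lies in $U$, because $X\setminus U$ is compact. Let $h_1,h_2$ be the hyperplane classes of the two factors of $X$. The curve is Poincaré dual to $(h_1+h_2)^{2N-4}$. The first Chern class of $\mathcal L$ is $h_2-h_1$, since $b$ is conjugated. Therefore

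$$\deg\mathcal L|_{Z'}=\binom{2N-4}{N-1}-\binom{2N-4}{N-2}=-\frac1{N-1}\binom{2N-4}{N-2}\ne0 .$$

On some component of $Z'$, the bundle thus has degree $d\neq0$. By the Gysin sequence [16], $d$ times a fiber is null-homologous in the circle bundle over that component. Every continuous map from this bundle to $\mathbb C\setminus\{0\}$ consequently has winding number zero on the fibers. This contradiction proves the claim.

Take $W=ab^*\in\Sigma|_Z$ with $D(W)=0$, and set $E=W+\overline W$. In case (ii), $b^\top a=0$ gives $Ea=(\operatorname{tr}W)a$. So in both cases $La=\lambda a$ with $\lambda=\iota\operatorname{tr}W$, and $|\lambda|<c$. One multiplier of (4) is $e^{-T}$. By Liouville's formula, the other is $e^{-(c+\lambda)T}$. Lemma 3(b) completes the proof. ∎

**Remark 1.** If $q<2^j<N$ for some integer $j$, Theorem 1 also holds for incommensurate carriers and any bounded continuous envelope, with stability understood uniformly in time. The Stiefel–Hopf theorem [17, Ch. 12] states that a bilinear map $\mathbb R^r\times\mathbb R^s\to\mathbb R^n$ without zero divisors exists only if $\binom nk$ is even for all $n-r<k<s$. This fails for $(r,s,n)=(2^j+1,\,2^j,\,2^{j+1}-1)$. Since $2q+1\le n$, there are nonzero real $a$ and $b\perp\mathbf 1$ with $b^\top K(t)a\equiv0$ and $b^\top a=0$. With $p\equiv0$, the arguments for Lemmas 2(i) and 3(a) need no periodicity.

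### B. The accuracy of a multisine

With more frequencies, the traps of Theorem 1 can disappear. A second obstruction remains: a family of Hill equations built from $q$ frequencies cannot stay unstable over a range of amplitudes much wider than $\sqrt q$.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge0$, and let $s\mapsto p_s$ be a linear map from $\mathbb R^3$ to the $T$-periodic elements of $\mathcal P$. Then for some $s$ with $1\le|s|\le C_0\sqrt q$, both multipliers of (1) with $p=p_s$ have modulus at most $e^{mT}$.*

We do not optimize the constant. The proof gives $C_0=3\cdot10^6$.

*Proof.* By continuity and compactness we may assume $m>0$. Suppose that $R\ge20$ and that, whenever $1\le|s|\le R$, some multiplier has modulus greater than $e^{mT}$. We show that $R<3\cdot10^6\sqrt q$. Put $S=R/2$.

*Step 1: a common zero for opposite potentials.* Choose $s$ with $|s|=S$ such that $p_s$ has nonnegative mean. If $\psi_-(\cdot\,;s)$ had no zero, then $v=\dot\psi_-/\psi_-$ would be periodic and satisfy $\dot v+v^2=m^2-p_s$. Averaging would give $|\operatorname{mean}v|\le m$, contrary to our supposition. So $\psi_-(\cdot\,;s)$ has zeros.

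Zeros are simple and periodic, and $\psi_-$ can locally be chosen continuous in $s$. Hence $\{(s,t):|s|=S,\ \psi_-(t;s)=0\}$ is a covering space of the sphere. The sphere is simply connected, so there is a continuous choice of zero $t(s)$. The odd function $t(s)-t(-s)$ vanishes at some $s_0$.

Shift time so that $t(s_0)=0$, and put $p=p_{s_0}/S$. From now on, $\psi_\pm(\cdot\,;\sigma)$ refers to the potential $\sigma p$, where $1\le|\sigma|\le R$. We have $\psi_-(0;S)=\psi_-(0;-S)=0$.

*Step 2: two length scales.* Give $H^1(\mathbb R)$ the norm $\|f\|^2=\int(\dot f^2+m^2f^2)$. Define a bounded self-adjoint operator $\mathcal T$ and a vector $k$ by

$$\langle\mathcal Tf,\chi\rangle=\int pf\chi,\qquad\langle k,f\rangle=f(0).$$

For $1\le|\sigma|\le R$, the operator $I-\sigma\mathcal T$ is invertible, and $u_\sigma=(I-\sigma\mathcal T)^{-1}k$ is the Green function with pole at $0$. The spectral measure $\nu$ of $\mathcal T$ at $k$ is therefore carried by an inner set $\{|\mu|\le1/R\}$ and an outer set $\{|\mu|\ge1\}$. Moreover,

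$$u_\sigma(0)=\int\frac{d\nu}{1-\sigma\mu},\qquad 
\|u_\sigma\|^2=\int\frac{d\nu}{(1-\sigma\mu)^2}=\frac{d}{d\sigma}\big(\sigma u_\sigma(0)\big). \tag{5}$$

By Step 1, $u_{\pm S}(0)=0$. Adding and subtracting these equations gives

$$\int\frac{d\nu}{1-S^2\mu^2}=\int\frac{\mu\,d\nu}{1-S^2\mu^2}=0. \tag{6}$$

Thus the measure $d\nu/|1-S^2\mu^2|$ gives the inner and outer sets the same mass $A>0$. The identity

$$\frac{1-S^2\mu^2}{1-\sigma\mu}=\frac{1-S^2/\sigma^2}{1-\sigma\mu}+\frac{S^2}{\sigma^2}(1+\sigma\mu),$$

together with (6), yields

$$u_\sigma(0)=\Big(1-\frac{S^2}{\sigma^2}\Big)\int\frac{d\nu}{(1-\sigma\mu)(1-S^2\mu^2)} .$$

Take $\sigma=\pm4$. Then $(1-\sigma\mu)^{-1}\in[5/6,5/4]$ on the inner set, and $|1-\sigma\mu|\ge3|\mu|$ on the outer set. The last integral is therefore at least $A/2$. Also, $|1+S\mu|\le3|1-S\mu|$ on both sets. Using (5) and $S\ge10$, we obtain

$$|u_{\pm4}(0)|\ge\frac{S^2A}{40},\qquad\|u_{\pm4}\|^2\le S^2A,\qquad\|u_S\|^2\le6A. \tag{7}$$

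Set $\ell=S^2A/3200$, so that $u_{\pm4}(0)^2\ge2\ell\|u_{\pm4}\|^2$. Every $f\in H^1(\mathbb R)$ satisfies $|f(t)-f(0)|^2\le|t|\,\|f\|^2$ and $2mf(0)^2\le\|f\|^2$. It follows that $u_{\pm4}$ have no zero in $[-\ell,\ell]$, and that $m\ell\le1$.

*Step 3: few zeros at amplitude $S$.* Apply (5) with the pole at an arbitrary point $t$. It shows that $\sigma$ times the diagonal Green function at $t$ is strictly increasing on $[1,R]$ and on $[-R,-1]$. Hence $\psi_+(t;\sigma)$ vanishes for at most one $\sigma$ in each of these intervals.

For $\sigma=\pm4$, the function $\psi_+$ has no zero in $[0,\ell]$, since $u_\sigma$ is a multiple of it there. Simple zeros can enter only through the endpoints, and each endpoint admits at most one. So $\psi_+(\cdot\,;S)$ and $\psi_+(\cdot\,;-S)$ each have at most two zeros in $(0,\ell)$. The same holds for $\psi_-$ on $(-\ell,0)$.

Let $\Gamma$ consist of $0$ and these at most eight zeros. On each of the at most ten components $J$ of $(-\ell,\ell)\setminus\Gamma$, each of the equations with $\sigma=\pm S$ has a zero-free solution $\psi$. For $f$ compactly supported in $J$,

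$$\|f\|^2\mp S\int pf^2=\int\psi^2\big((f/\psi)'\big)^2\ge0 .$$

By density and polarization,

$$S\Big|\int pf\chi\Big|\le\|f\|\,\|\chi\|\qquad\text{for all }f,\chi\in H^1_0(J). \tag{8}$$

*Step 4: use of the frequency count.* Set $h=\ell/(30000q)$. For $0<\tau\le2h$, let $D_\tau(t)=\int_t^{t+\tau}p$, which belongs to $\mathcal P$. Let $\mathcal B$ be the set of points within distance $4h$ of $\Gamma\cup\{\pm\ell\}$.

Fix $J$ with $J\setminus\mathcal B$ nonempty, and let $\varphi\in L^2$ be supported in $J\setminus\mathcal B$. Put $f(t)=\int_{t-\tau}^t\varphi$. Let $\chi\in H_0^1(J)$ be the trapezoid of height one whose ramps have length $h$. Then $\chi=1$ on the support of $f$, and

$$\int D_\tau\varphi=\int pf\chi,\qquad\|f\|^2\le5\|\varphi\|_{L^2}^2,\qquad\|\chi\|^2\le4/h .$$

Applying (8) and summing over $J$ gives

$$S^2\int_{(-\ell,\ell)\setminus\mathcal B}D_\tau^2\le\frac{200}{h}. \tag{9}$$

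Let $r=\ell/100$. Among nine disjoint open intervals of length $4r$ in $(0.5\ell,0.86\ell)$, one contains no number $|t|$ with $t\in\Gamma$. Let $\ell'$ be its midpoint, and put $\mathcal I=[-\ell',\ell']$. The set $\mathcal B\cap\mathcal I$ has measure at most $72h$, and its points are at distance at least $r$ from $\pm\ell'$. By Lemma 1,

$$\int_{\mathcal B\cap\mathcal I}D_\tau^2\le72h\,\frac{2q}{r}\int_{\mathcal I}D_\tau^2\le\frac12\int_{\mathcal I}D_\tau^2 .$$

With (9), this gives $S^2\int_{\mathcal I}D_\tau^2\le400/h$. Let $P$ be the primitive of $p$ with zero mean on $[-h,h]$. Then

$$\int_{-h}^hP^2=\frac1{2h}\int_0^{2h}\!\!\int_{-h}^{h-\tau}D_\tau(t)^2\,dt\,d\tau\le\frac{400}{S^2h}. \tag{10}$$

*Step 5: comparison of the scales.* Now let $\chi(t)=\max(1-|t|/h,0)$, so that $\|\chi\|\le2/\sqrt h$. Since $u_S(0)=0$, we have $|u_S(t)|\le\sqrt{|t|}\,\|u_S\|$, and hence $\|(u_S\chi)'\|_{L^2}\le2\|u_S\|$. Test $(I-S\mathcal T)u_S=k$ against $\chi$, integrate by parts, and use (10):

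$$1=\langle u_S,\chi\rangle+S\int P\,(u_S\chi)'\le\frac{42\,\|u_S\|}{\sqrt h}.$$

By (7), $h\le6\cdot42^2A$. On the other hand, $h=S^2A/(3200\cdot30000\,q)$. Thus $S^2\le1.1\cdot10^{12}q$, and $R=2S<3\cdot10^6\sqrt q$. ∎

**Theorem 2.** *Let $\phi$ satisfy Assumption 1 and be a multisine with $q$ frequencies, and let $\rho>0$.*

*(i) Suppose that $L$ has a real eigenvalue of geometric multiplicity at least three and that $-(cI+L)$ is Hurwitz. Then $L$ has a trap $(\tilde w_0,c)$ with $\rho\le|\tilde w_0|\le C_0\sqrt q\,\rho$.*

*(ii) If $N\ge4$ and $c>0$, there is a network with $\rho\le|w|\le C_0\sqrt q\,\rho$ for which $(w,c)$ is a trap.*

Part (i) covers $L=0$. For $N\ge4$, it also covers the complete graph and the outward star with equal weights.

*Proof.* Fix a nonzero real $b\perp\mathbf 1$. In case (i), let $\mathcal A$ be a three-dimensional real space on which $L$ acts as a scalar $\lambda$. In case (ii), let $\mathcal A$ be a three-dimensional subspace of $b^\perp$, and take $L=ab^\top$ and $\lambda=0$. This $L$ is nilpotent, so $-(cI+L)$ is Hurwitz.

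For nonzero $a\in\mathcal A$, Lemma 3(a) applies with $E=ab^\top$ and $p_a=b^\top K(\cdot)a\in\mathcal P$. Put $c'=c+\lambda>0$. The substitution $\alpha=e^{-(c'+1)t/2}\psi$ turns (4) into (1) with $m=|c'-1|/2$. Since $m<(c'+1)/2$, system (4) is exponentially stable whenever the multipliers of (1) have modulus at most $e^{mT}$. Identify $\mathcal A$ with $\mathbb R^3$ through the Euclidean norm $\|ab^\top\|_{\rm o}/\rho$, and apply Proposition 1. ∎

### C. An excitation attaining both bounds

We now build one periodic $K$ that makes (3) unstable for every error in the range $[\delta,\Delta]$. Number rows and columns from $0$ to $N-1$. For $j=0,\dots,2N-3$, define

$$(H_j)_{kl}=\begin{cases}\sqrt{j!}&\text{if }k+l=j\text{ and }k\le N-2,\\0&\text{otherwise.}\end{cases}$$

Put $\Lambda(E)=\sum_jH_jEH_j$.

**Lemma 4.** *There are $0<k_1\le k_2$, depending only on $N$, such that for every real $E$ with $E\mathbf 1=0$, the spectral radius of $E\Lambda(E)$ lies between $k_1\|E\|_{\rm o}^2$ and $k_2\|E\|_{\rm o}^2$.*

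*Proof.* With respect to area measure, $\frac1\pi\int_{\mathbb C}\zeta^i\bar\zeta^{\,j}e^{-|\zeta|^2}$ equals $j!$ if $i=j$, and zero otherwise. Therefore, with $k,k'\le N-2$ in the sums,

$$\operatorname{tr}\big(E\Lambda(E)\big)=\sum_{k+l'=k'+l}(k+l')!\,E_{lk}E_{l'k'}
=\frac1\pi\int_{\mathbb C}\Big|\sum_{k,l}E_{lk}\zeta^k\bar\zeta^{\,l}\Big|^2e^{-|\zeta|^2}.$$

The monomials $\zeta^k\bar\zeta^{\,l}$ are linearly independent, and the first $N-1$ columns determine $E$. So the trace is a positive definite quadratic form in $E$, which gives the lower bound. The upper bound holds because $E\Lambda(E)$ is quadratic in $E$. ∎

The eigenvalue supplied by Lemma 4 may have any complex argument. The next lemma shows that a concentrated envelope handles all arguments at once. Let $g_n$ be the multiple of the Fejér kernel $\sum_{|j|\le n}(n+1-|j|)e^{ij\tau}$ normalized by $\int_{-\pi}^\pi g_n^2=1$.

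**Lemma 5.** *If $\mu\in\mathbb C$ and $2\le|\mu|\le n/15$, then $\alpha''+\mu g_n(\tau)^2\alpha=0$ has a multiplier of modulus greater than one.*

*Proof.* On $[-\pi,\pi]$ we have $|\tau|\le\frac\pi2|1-e^{i\tau}|$. Parseval's identity then gives $\int\tau^2g_n^2\le3\pi^2/(4(n+1)^2)$. Hence $\eta:=\int|\tau|g_n^2\le3/n$.

By Picard iteration, the trace of the monodromy matrix is

$$\Theta=2+\sum_{k\ge1}(-\mu)^k\!\!\int\limits_{-\pi<\tau_1<\dots<\tau_k<\pi}\!\!(2\pi-\tau_k+\tau_1)\prod_{i<k}(\tau_{i+1}-\tau_i)\prod_{i\le k}g_n(\tau_i)^2\,d\tau .$$

The term $k=1$ equals $-2\pi\mu$. If $\tau_{i_0}$ is the point nearest to $0$, the product of the gaps is at most $\prod_{i\ne i_0}2|\tau_i|$. Summing this bound over $i_0$ and using symmetry, the $k$th integral is at most $2\pi(2\eta)^{k-1}/(k-1)!$. Since $2\eta|\mu|\le0.4$,

$$|\Theta-2+2\pi\mu|\le2\pi|\mu|\big(e^{2\eta|\mu|}-1\big)\le\pi|\mu| .$$

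Thus $|\Theta|\ge\pi|\mu|-2>2$. ∎

**Theorem 3.** *For all $M>0$, $\gamma\ge0$ and $0<\delta<\Delta$, there is a $(\delta,\Delta)$-accurate excitation that satisfies Assumption 1 and has $N-1$ carriers. It is also a multisine with at most $C_N(\Delta/\delta)^2$ frequencies, where $C_N$ depends only on $N$. Its amplitude $\sup|\phi|$ can be made arbitrarily small.*

*Proof.* Set $n=\lceil30(k_2/k_1)(\Delta/\delta)^2\rceil$ and $g=\sqrt{2/(k_1\delta^2)}\;g_n$. For an integer $\omega$ and a number $\Omega>0$, both chosen below, and for any $\kappa>0$, define

$$B(\tau)=\sqrt2\sum_{k=1}^{N-1}\big(H_{2k-2}\cos k\omega\tau+H_{2k-1}\sin k\omega\tau\big),$$

$$K(t)=\Omega^2g(\Omega t)B'(\Omega t),\qquad\phi(t,\tilde x)=\kappa^{-1}K(t)\tanh(\kappa\tilde x). \tag{11}$$

Here $\tanh$ acts componentwise. This excitation has $N-1$ carriers. Expanding $g$ gives a multisine with at most $(N-1)(2n+1)$ frequencies. Increasing $\kappa$ reduces the amplitude and leaves $K$ unchanged.

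*Step 1: instability of the wrong estimates.* In (3), use the time $\tau=\Omega t$ and replace $y$ by $\Omega y$. This gives

$$z'=-Ey-\Omega^{-1}(cI+L)z,\qquad y'=gB'z-\Omega^{-1}y. \tag{12}$$

First omit the terms in $\Omega^{-1}$. The periodic change of variables $v=y-gBz$ preserves the multipliers and gives

$$z'=-Ev-gEBz,\qquad v'=-g'Bz+gBEv+g^2BEBz .$$

The coefficients are bounded uniformly in $\omega$. The mean of $B$ is zero, and the mean of $BEB$ is $\Lambda(E)$. By first-order averaging, the monodromy matrix converges as $\omega\to\infty$, uniformly for bounded $E$, to that of

$$z'=-Ev,\qquad v'=g^2\Lambda(E)z. \tag{13}$$

Let $\delta\le\|E\|_{\rm o}\le\Delta$. Choose an eigenpair $E\Lambda(E)\zeta=\mu_0\zeta$ with $|\mu_0|$ maximal. The complex plane $\{z=\alpha\zeta,\ v=\beta\Lambda(E)\zeta\}$ is invariant under (13). On this plane,

$$\alpha''+\mu g_n^2\alpha=0,\qquad\mu=\frac{2\mu_0}{k_1\delta^2}.$$

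By Lemma 4, $2\le|\mu|\le n/15$. By Lemma 5, the monodromy matrix of (13) has spectral radius greater than one.

The spectral radius is continuous, and the set of these $E$ is compact. We may therefore fix $\omega$ large, and then $\Omega$ large, so that (12) has a multiplier of modulus greater than one whenever

$$\delta\le\|E\|_{\rm o}\le\Delta,\qquad|cI+L|\le2M+\sqrt\gamma\,\Delta. \tag{14}$$

*Step 2: convergence.* Take an admissible initial state. As in [1], use

$$V=|\tilde x|^2+|\tilde w|^2+\gamma^{-1}(c_1-c_1(0))^2,$$

omitting the last term if $\gamma=0$. Along (2),

$$\dot V=-2\tilde x^\top(c_1(0)I+L_{\rm sym})\tilde x .$$

Hence $|(\tilde x,\tilde w)|<\Delta$, $0<c_1\le M+\sqrt\gamma\,\Delta$, and $\tilde x\in L^2$. Since $|\phi|\le\max_t|K(t)|\,|\tilde x|$, we also have $\hat x\in L^2\cap L^\infty$. Both signals have bounded derivatives, so they tend to zero, and so does $x$.

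The derivatives $\dot{\tilde w}$ and $\dot c_1$ are integrable. The solution therefore converges to an equilibrium $(0,0,\tilde w_\infty,c_\infty)$. If $|\tilde w_\infty|\ge\delta$, this equilibrium satisfies (14). By Lemma 2(ii), that happens only for a null set of initial states. ∎

**Remark 2.** For $\gamma>0$, the gain condition in Definition 2 can be relaxed to $0<c_1(0)<M$. Replace $c_1(0)$ by $M+1$ in $V$, and carry out the design with $M+1$ and $(\Delta^2+(M+1)^2/\gamma)^{1/2}$ in place of $M$ and $\Delta$.

**Corollary 1.** *Let $N\ge3$, $M>0$, $\gamma\ge0$ and $0<\delta<\Delta$. Among $(\delta,\Delta)$-accurate excitations satisfying Assumption 1, the least number of carriers is exactly $N-1$. The least number $q_{\min}$ of frequencies of such a multisine satisfies*

$$\max\Big\{N-1,\ \frac1{C_0^2}\Big(\frac\Delta\delta\Big)^2\Big\}\le q_{\min}\le C_N\Big(\frac\Delta\delta\Big)^2 .$$

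*Proof.* The upper bounds are Theorem 3. For the lower bounds, take $L=0$ and $c=M/2$. By Lemma 2(i), a trap of size in $(\delta,\Delta)$ makes accuracy fail on an open set of admissible initial states. Theorem 1(i) gives such a trap if $q\le N-2$. For a multisine, Theorem 2(i) gives one if $C_0\sqrt q\,\delta<\Delta$, on taking $\rho$ slightly larger than $\delta$. ∎

## V. EXAMPLE

The example in [1] has $N=10$ and $\phi_i=\tanh(\kappa\tilde x_i)\,p_{e,i}(t)$, where $p_{e,i}$ contains the frequencies $2,3,5,7,11$ rad/s. Assumption 1 holds, and $q=5$ meets the classical count for persistency of excitation.

Here a trap can be written down. Consider the network whose only edges are $a_{31}=-\rho$ and $a_{32}=\rho$. In terms of the standard basis, $L=\rho\,\mathbf e_3(\mathbf e_1-\mathbf e_2)^\top$. Since $K(t)$ is diagonal, Lemma 3(a) applies with $E=L$ and $p\equiv0$. Starting from $\hat w(0)=0$, any positive gain and sufficiently small states, the network synchronizes while the estimate stays near the empty graph. This holds for every $\rho$ and every $\kappa$, and it persists under small changes of all 90 weights.

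One might try to remove this trap by changing the amplitudes, the phases or the nonlinearity, or by letting each agent use the errors of the others. Theorem 1(ii) shows that, within Assumption 1, no such change helps with seven or fewer carriers. Some network of any prescribed size is still mistaken for the empty graph once the gain exceeds $\sqrt{10}$ times that size. By Remark 1, incommensurate frequencies do not help in this range either. Corollary 1 shows that nine carriers under a suitable periodic envelope are necessary and sufficient.

## VI. CONCLUSIONS

For the node-centric protocol with smooth, periodic, vanishing excitation, semiglobal practical identification is achievable from almost every admissible initial state. It takes exactly $N-1$ carriers. If the excitation is a plain sum of commensurate sinusoids, it takes on the order of $(\Delta/\delta)^2$ frequencies for fixed $N$.

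The matching construction mixes the errors of different agents, and it uses high frequencies and slopes that we have not estimated. The joint dependence of $q_{\min}$ on $N$ and $\Delta/\delta$ remains open, as does the best accuracy attainable with incommensurate frequencies.
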